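\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\tass}{\mathbf{T}}
\newcommand{\fass}{\mathbf{F}}
\newcommand{\dneg}{\mathit{not}\ }
\newcommand{\cost}{\mathit{cost}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\AM}{\mathrm{AM}}

\begin{document}

\title{Constraint-by-Constraint Translation Cannot Simulate\\
All Polynomial-Size Propagators\\
Unless the Polynomial Hierarchy Collapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct Boolean constraints on which polynomial-size circuits enforce
domain consistency, but which, unless the polynomial hierarchy collapses, have
no polynomial-size translation on which a solver confirms all solutions and
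refutes all inconsistent domains in polynomial time. A constraint is translated
once, before its domains are narrowed. Otherwise the translation is arbitrary,
and so is the solver, provided it is sound. For uniform polynomial-time
propagators, and under a standard derandomisation hypothesis, a solver that
simulates all of them by translation exists if and only if there is an optimal
propositional proof system. We also show, unconditionally, that
\emph{all-different} over $d$ values has an encoding of size
$2^{O(\sqrt{d\log d})}$ on which nogood learning with suitable decisions
simulates domain consistency within the same bound.
\end{abstract}

\noindent\textbf{Keywords:} answer set programming, global constraints,
decomposition, nogood learning, proof complexity

\section{Introduction}

Constraints can be added to Answer Set Programming (ASP) in two ways. An
\emph{integrative} system attaches a dedicated propagator for each constraint
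to the solver (Gebser et al.\ 2009; Ohrimenko et al.\ 2009). A
\emph{translational} system compiles each constraint into rules and leaves the
solver untouched. Drescher and Walsh (2010) developed the second approach. They
gave encodings on which unit-propagation maintains arc, bound or range
consistency, and credited their good performance to Conflict-Driven Nogood
Learning (CDNL). This raises the question of whether anything is lost by
translating. If the solver may learn, and the encoding may introduce any
auxiliary atoms, can every efficient propagator be dispensed with?

The answer is known for propagation alone. Bessiere et al.\ (2009) showed that
unit-propagation on a decomposition has the power of a monotone circuit.
Together with recent bounds for matching (Cavalar et al.\ 2025; Rao 2026), this
means that a domain consistent decomposition of \emph{all-different} on $n$
variables has size $2^{\Omega(\sqrt n)}$. Such bounds do not carry over to
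learning. Rao's bound holds even if failure has to be detected only when fewer
than half of the variables can be matched. Yet those failures have
quasi-polynomial resolution refutations once atoms for short conjunctions are
added (Maciel et al.\ 2002; see also Atserias and Bonet 2004). Learning on
arbitrary encodings is closely related to the depth-two games of Pudl\'ak
(2021), who notes the lack of a lower bound method for them. Nor does it help
to take a hard unsatisfiable formula as the constraint, because the translator
can replace it by a plain contradiction. We know of no earlier superpolynomial
lower bound, under a standard complexity assumption, for learning on all
encodings of a constraint that has an efficient propagator.

This paper proves such a bound for all solvers at once. Unless
$\coNP\subseteq\AM$, which would collapse the polynomial hierarchy, there is
one family of constraints with domain consistency propagators of polynomial
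circuit size that no sound solver can simulate by translating each constraint
(Theorem~\ref{thm:main}). The solver may use unfounded sets, learning, extended
resolution, cutting planes, or any fixed catalogue of global constraints, and
it may have perfect heuristics. The translator may take unlimited time. Under a
non-uniform nondeterministic exponential time hypothesis, the cost is
$2^{\Omega(n)}$ for infinitely many numbers $n$ of variables.

The proof associates a ternary linear code with a graph. If the graph is not
3-colourable, any two codewords agree in some position, and this allows a
certain constraint to be propagated by Gaussian elimination. If the graph is
3-colourable, the codewords can be paired up so that partners disagree
everywhere. An efficient translation of the constraint then serves as a proof
that no colouring exists, and this proof can be checked on two random
codewords. The closest earlier argument is by Chukhin et al.\ (2024), who use a
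guessed monotone circuit to certify unsatisfiability and obtain conditional
monotone circuit lower bounds for functions in $\coNP$. Our main task is to
make the hard function easy to evaluate on \emph{every} input, as a propagator
requires.

The hard constraints are built for this purpose, and their propagators are
non-uniform, since each depends on a graph. We determine what is needed to
avoid this, and show that some complexity assumption is unavoidable
(Theorems~\ref{thm:advice} and~\ref{thm:uniform}). We prove no lower bound for
\emph{all-different}. Instead, we give an encoding over $d$ values on which
learning simulates domain consistency at cost $2^{O(\sqrt{d\log d})}$
(Theorem~\ref{thm:alldiff}).

Section~\ref{sec:back} fixes the notions of solver and translation.
Section~\ref{sec:hard} constructs the hard constraints, and
Section~\ref{sec:univ} characterises when a universal solver exists.
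Section~\ref{sec:alldiff} treats \emph{all-different}, and
Section~\ref{sec:con} concludes.

\section{Background}\label{sec:back}

\subsection{Answer Set Programming and Nogoods}

Our lower bounds do not depend on the syntax of logic programs. The one program
that we construct consists of \emph{choice rules}
$\{a_1,\dots,a_k\}\leftarrow$ and \emph{integrity constraints}
\[
\leftarrow a_1,\dots,a_k,\dneg a_{k+1},\dots,\dneg a_l .
\]
This integrity constraint stands for the \emph{nogood}
$\{\tass a_1,\dots,\tass a_k,\fass a_{k+1},\dots,\fass a_l\}$, a set of signed
literals that must not all hold. If every atom occurs in a choice rule, the
answer sets correspond to the total assignments that contain no such nogood.

A \emph{resolution step} infers $\delta\cup\delta'$ from the nogoods
$\delta\cup\{\tass a\}$ and $\delta'\cup\{\fass a\}$. We say that a nogood is
\emph{derived} if some subset of it is inferred. A \emph{refutation} derives
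the empty nogood. CDNL (Gebser et al.\ 2007) learns nogoods by resolution.
Conversely, with suitable decisions and restarts, and without deletion, it
refutes a set of nogoods in time polynomial in the size of the set and the
length of its shortest resolution refutation (Pipatsrisawat and Darwiche 2011).

\subsection{Constraints and Consistency}

A \emph{constraint} $c$ on variables $v_1,\dots,v_n$ with finite domains is a
set of tuples, its \emph{solutions}. A \emph{state} $D=(D_1,\dots,D_n)$ selects
a subset of each domain. We write $t\in D$ if the tuple $t$ lies in
$D_1\times\dots\times D_n$, and identify tuples with states made of singletons.
A state is \emph{failed} if no solution lies in it.

A \emph{checker} for $c$ is a Boolean circuit that decides whether a given
state is failed. Enforcing \emph{domain consistency} means removing from each
$D_i$ the values that occur in no solution in $D$. This takes one call of the
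checker per value, and a domain consistency propagator is in turn a checker.

A \emph{family} is a sequence of constraints $c_m$, indexed by an infinite set
of integers, with polynomially many variables and values in $m$. It is
\emph{tractable} if it has checkers of size polynomial in $m$. It is
\emph{uniformly tractable} if it is defined for all $m$ and its checkers can be
constructed in time polynomial in $m$. A constraint over the domain $\{0,1\}$
is \emph{monotone} if changing a 0 to a 1 in a solution gives a solution. A
state of a monotone constraint is failed iff some $D_i$ is empty or its
\emph{top tuple} $(\max D_1,\dots,\max D_n)$ is not a solution.

\subsection{Solvers and Translations}

A \emph{solver} $S$ is a nondeterministic Turing machine whose input is a
string $\Pi$ and a state $D$. A run may \emph{accept}, \emph{refute}, or give
up. The only requirement is \emph{soundness}:
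\begin{quote}
for all $\Pi$, $D$ and $t\in D$, if some run accepts $(\Pi,t)$, then no run
refutes $(\Pi,D)$.
\end{quote}
A \emph{translation} of $c$ of \emph{cost} $s$ is a string $\Pi$ of length at
most $s$ such that
\begin{itemize}
\item for each solution $t$, some run accepts $(\Pi,t)$ within $s$ steps, and
\item for each failed state $D$, some run refutes $(\Pi,D)$ within $s$ steps.
\end{itemize}
Let $\cost_S(c)$ be the least such $s$, or $\infty$ if there is none. The same
$\Pi$ has to serve for all states, because states arise during search and from
other constraints. We do not ask that $\Pi$ be easy to find, or that its
correctness be provable.

\begin{example}\label{ex:asp}
Let $\Pi$ be a normal logic program in which the atom $e(v_i,a)$ represents
$v_i=a$. To accept a tuple, guess an answer set that represents it and check
it. To refute $D$, add $\leftarrow e(v_i,a)$ for all $a\notin D_i$ and run
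CDNL, guessing the decisions. This is a solver. It remains one if CDNL is
replaced by any other correct refutation procedure, or if the language is
extended by linear inequalities or built-in global constraints.
\end{example}

A machine that takes an arbitrary circuit for $\Pi$ and trusts it to be a
checker is not sound. This is how the definition separates translation from
integration. A solver \emph{with advice} also receives a string of polynomial
length that depends only on the length of its input, and must be sound given
this string.

\subsection{Complexity}

A \emph{protocol} has three moves. Merlin sends a message, Arthur tosses public
coins, and Merlin replies. Arthur then decides deterministically. The class
$\AM$ consists of the languages with a polynomial-time protocol in which Merlin
wins with probability 1 on members and at most $1/3$ on other inputs (Babai
1985). If $\coNP\subseteq\AM$, the polynomial hierarchy collapses to its second
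level (Boppana et al.\ 1987). A protocol running in time $T$ yields
nondeterministic circuits of size $T^{O(1)}$, by repeating Arthur's move and
fixing the coins.

The \emph{size} of a graph is its number of vertices plus its number of edges.
We use two further hypotheses, each only where it is named.
\begin{description}
\item[(E)] There is a $\delta>0$ such that, for infinitely many $m$,
nondeterministic circuits recognising the non-3-colourable graphs of size $m$
need more than $2^{\delta m}$ gates.
\item[(D)] For every polynomial-time protocol, some $\NP$ set contains all
inputs on which Merlin wins with probability 1, and none on which he wins with
probability at most $1/3$.
\end{description}
The first is a non-uniform nondeterministic exponential time hypothesis. The
second is the usual derandomisation of $\AM$. It holds if some language
decidable in time $2^{O(n)}$ needs nondeterministic circuits of size
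$2^{\Omega(n)}$ for all large $n$ (Miltersen and Vinodchandran 2005).

A propositional proof system is \emph{optimal} if its shortest proofs are at
most polynomially longer than those of any other system. An optimal system has
polynomial-size proofs for every sequence of tautologies that is constructible
in polynomial time. Conversely, if some proof system has this property, then an
optimal one exists (Kraj\'\i\v{c}ek and Pudl\'ak 1989). It is widely
conjectured that there is none.

\section{Tractable Constraints That Are Hard to Translate}\label{sec:hard}

We first turn a graph into a linear code over the field $\FF=\{0,1,2\}$, and
then turn the code into a constraint.

\subsection{Frames}

A \emph{frame} for $k$ is a sequence of linear maps
$M_1,\dots,M_h:\FF^k\to\FF^2$, with $h$ odd, such that on every two-dimensional
subspace of $\FF^k$ more than half of the maps are injective. This is a simple
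kind of rank-preserving family in the sense of Gabizon and Raz (2008). The
explicit version below uses the powering construction of Alon et al.\ (1992).

\begin{lemma}\label{lem:frame}
For every $k$ there is a frame with $h=130k+1$. A frame with $h=O(k^3)$ can be
computed in time polynomial in $k$.
\end{lemma}
\begin{proof}
Fix a two-dimensional subspace $U$. Of the 81 linear maps $U\to\FF^2$, 48 are
injective, a fraction of $16/27=1/2+5/54$. Choose $h=130k+1$ maps uniformly and
independently. By Hoeffding's inequality, the probability that at most half of
them are injective on $U$ is at most $\exp(-2h(5/54)^2)<9^{-k}$. There are
fewer than $9^k$ subspaces $U$, so a frame exists.

For the second claim, let $K$ be the smallest extension field of $\FF$ with at
least $27k$ elements, and let $\mathrm{Tr}:K\to\FF$ be the trace. Read
$a\in\FF^k$ as the polynomial $a(X)=\sum_i a_iX^{i-1}$. Take the $|K|^3$ maps
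\[
a\mapsto\bigl(\mathrm{Tr}(\beta\,a(\alpha)),\ \mathrm{Tr}(\gamma\,a(\alpha))\bigr),
\qquad \alpha,\beta,\gamma\in K .
\]
Their number is odd. The space $U$ contains four nonzero polynomials up to
sign, each with fewer than $k$ roots. Hence $a\mapsto a(\alpha)$ is injective
on $U$ for all but at most $4k$ values of $\alpha$. For such an $\alpha$ and
random $\beta,\gamma$, the restriction of our map to $U$ is uniformly
distributed, because the trace form is nondegenerate. The fraction of maps that
are injective on $U$ is therefore at least
$\frac{23}{27}\cdot\frac{16}{27}=\frac{368}{729}>\frac12$.
\end{proof}

\subsection{The Code of a Graph}

Let $G$ be a graph with vertices $1,\dots,k$ and edge set $E$, and let
$M_1,\dots,M_h$ be linear maps $\FF^k\to\FF^2$, with $h$ odd. The set of
\emph{positions} is
\[
I=E\ \cup\ \bigl(\{1,\dots,h\}\times\FF^2\bigr).
\]
The nine positions $(j,p)$ with $p\in\FF^2$ form \emph{block} $j$. A
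\emph{parameter} consists of a \emph{message} $a\in\FF^k$ and, for each block
$j$, a constant $r_j\in\FF$ and a quadratic form $Q_j$ in two variables. It
determines the \emph{codeword} $x\in\FF^I$ with
\[
\begin{array}{ll}
x_{uv}=a_u-a_v & \text{for } uv\in E,\ u<v,\\[2pt]
x_{j,p}=r_j+\langle M_ja,p\rangle+Q_j(p) & \text{for } 1\le j\le h,\ p\in\FF^2 .
\end{array}
\]
The codeword depends linearly on the parameter, so the codewords form a linear
space $C_G$. Each block tabulates a polynomial of degree at most two, of which
only the linear part is tied to the message.

\begin{lemma}\label{lem:colour}
For any choice of the maps $M_j$, the graph $G$ is 3-colourable iff some
codeword has no zero entry.
\end{lemma}
\begin{proof}
If a codeword has no zero entry, its message is a proper colouring. Conversely,
take a proper colouring $a$ as the message, and put $r_j=2$ and
$Q_j(p)=\langle M_ja,p\rangle^2$. The entries at the edges are nonzero. Every
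other entry has the form $2+s+s^2$ with $s\in\FF$, which is $2$, $1$, $2$ for
$s=0$, $1$, $2$.
\end{proof}

For $Z\subseteq I\times\FF$, let $Z_i=\{\sigma\mid(i,\sigma)\in Z\}$, and let
$\overline Z$ be the complement of $Z$ in $I\times\FF$. We say that $Z$
\emph{contains} the word $x$ if $x_i\in Z_i$ for all $i\in I$. A position $i$
is \emph{thin} if $|Z_i|\le1$. A block is thin if at least five of its
positions are, and $Z$ is thin if more than half of the blocks are. A subset of
a thin set is thin. Since $3$, $9$ and $h$ are odd, exactly one of $Z$ and
$\overline Z$ is thin.

By Lemma~\ref{lem:colour}, it is $\NP$-hard to decide whether a set contains a
codeword. For thin sets it is easy.

\begin{lemma}\label{lem:decode}
Given $G$, a frame $M_1,\dots,M_h$ and a thin set $Z$, one can decide in
polynomial time whether $Z$ contains a codeword.
\end{lemma}
\begin{proof}
We start with the classical fact that five points of $\FF^2$ determine a conic.
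Let $p$ be one of five distinct points. A line through $p$ has only two more
points. So, among the other four points, the pairs that are collinear with $p$
are disjoint, and all belong to the same one of the three splittings of these
points into two pairs. Choose a different splitting. The lines through its two
pairs miss $p$, and the product of their equations vanishes on the four points
but not on $p$. Hence evaluation at the five points maps the six-dimensional
space of polynomials of degree at most two onto $\FF^5$. Its kernel has
dimension one.

Now consider $Z$. If some $Z_i$ is empty, the answer is no. Otherwise each thin
position prescribes one entry of the codeword, which is a linear equation on
the parameter. Let $W$ be the set of messages of the parameters that satisfy
all these equations. It is empty or an affine subspace of $\FF^k$, and Gaussian
elimination computes it.

We claim that $|W|\le3$. If not, the differences of members of $W$ include a
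two-dimensional subspace $U$. More than half of the blocks are thin, and more
than half of the maps are injective on $U$, so some $j$ has both properties.
For each $a\in U$, subtracting two solutions of the equations gives a
polynomial $r+\langle M_ja,p\rangle+Q(p)$ that vanishes at all thin positions
of block $j$. A basis of $U$ gives two such polynomials whose linear parts are
independent. They vanish at five common points, which contradicts the first
paragraph.

It remains to try each $a\in W$. We check the entries at the edges and then,
separately for each block $j$, the 81 choices of $r_j$ and $Q_j$.
\end{proof}

\subsection{The Constraint of a Graph}

The constraint $c_G$ has a Boolean variable $z_{i,\sigma}$ for each
$(i,\sigma)\in I\times\FF$, that is, $3(|E|+9h)$ variables. We identify a tuple
with the set $Z$ of pairs whose variable is 1. It is a solution of $c_G$ iff
\begin{quote}
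$Z$ contains a codeword, or $\overline Z$ is thin and contains no codeword.
\end{quote}
Both alternatives are preserved when $Z$ grows, so $c_G$ is monotone. The first
is a function of the kind introduced by Andreev (1985). The second is added to
make the constraint tractable.

\begin{theorem}\label{thm:prop}
There is a polynomial-time algorithm that, given a non-3-colourable graph $G$,
a frame and a state of $c_G$, decides whether the state is failed.
\end{theorem}
\begin{proof}
Since $c_G$ is monotone, it suffices to decide whether a tuple $Z$ is a
solution. If $Z$ is thin, then $\overline Z$ is not. In that case $Z$ is a
solution iff it contains a codeword, which Lemma~\ref{lem:decode} decides.

Otherwise $\overline Z$ is thin, and we apply Lemma~\ref{lem:decode} to
$\overline Z$. If it contains no codeword, $Z$ is a solution. Suppose it
contains a codeword $y$. If $Z$ contained a codeword $x$, then $x-y$ would be a
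codeword without zero entry, contradicting Lemma~\ref{lem:colour}. So neither
alternative holds, and $Z$ is not a solution.
\end{proof}

In particular, $c_G$ has a correct encoding of polynomial size, namely a
program that evaluates this algorithm on a tuple. We now show that correctness
cannot in general be combined with efficient refutation.

\subsection{Lower Bound}

\begin{theorem}\label{thm:protocol}
For every solver $S$ there is a protocol whose input is a graph $G$ of size
$m$, linear maps $M_1,\dots,M_h$ with $h$ odd, and a number $s$, such that:
\begin{enumerate}
\item if $G$ is not 3-colourable and $\cost_S(c_G)\le s$, Merlin wins with
probability~$1$;
\item if $G$ is 3-colourable, Merlin wins with probability at most $1/3$.
\end{enumerate}
It runs in time $O((m+h+s)^\kappa)$, where $\kappa$ does not depend on $S$.
\end{theorem}
\begin{proof}
For a codeword $x$, let $t_x$ be the tuple $\{(i,x_i)\mid i\in I\}$. For a
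codeword $y$, let $D_y$ be the state that restricts $z_{i,y_i}$ to $\{0\}$ for
each $i\in I$ and leaves all other domains whole. The protocol is as follows.
\begin{itemize}
\item Merlin sends a string $\Pi$ of length at most $s$.
\item Arthur draws two independent uniform parameters. By linearity, they give
independent uniform codewords $x$ and $y$.
\item Merlin wins if he presents a run of $S$ accepting $(\Pi,t_x)$ and a run
refuting $(\Pi,D_y)$, each of at most $s$ steps.
\end{itemize}

Suppose $G$ is not 3-colourable. Every $t_x$ contains a codeword and is
therefore a solution. The top tuple $Z$ of $D_y$ has $\overline Z=t_y$, which
contains $y$. By Lemma~\ref{lem:colour}, $Z$ itself contains no codeword. So
$Z$ is not a solution, and $D_y$ is failed. Merlin therefore always wins if he
sends a translation of cost at most $s$.

Suppose $G$ is 3-colourable, and let $u$ be a codeword without zero entry. Fix
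any $\Pi$. Let $X$ be the set of codewords $x$ such that some run accepts
$(\Pi,t_x)$, and $Y$ the set of codewords $y$ such that some run refutes
$(\Pi,D_y)$. The words $y+u$ and $y$ differ in every position, so
$t_{y+u}\in D_y$. By soundness, $y\in Y$ implies $y+u\notin X$. Hence
$|X|+|Y|\le|C_G|$, and Merlin wins with probability at most
\[
\frac{|X|}{|C_G|}\cdot\frac{|Y|}{|C_G|}\le\frac14 .
\]
With binary coins, Arthur draws the pair of parameters within statistical
distance $1/12$ of uniform. This keeps the first claim and gives the second.
\end{proof}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item Unless $\coNP\subseteq\AM$, there is a tractable family of monotone
constraints $c_m$ on $\Theta(m)$ variables such that, for every solver $S$,
$\cost_S(c_m)$ is not bounded by a polynomial in $m$.
\item Under hypothesis \textup{(E)}, there are such a family and an
$\varepsilon>0$ such that every solver $S$ has
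$\cost_S(c_m)>2^{\varepsilon m}$ for infinitely many $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
For each $k$, fix a frame with $h=130k+1$. For a graph $G$ of size $m$, the
constraint $c_G$ then has $\Theta(m)$ variables. For $m\ge10$, let $s_S(m)$ be
the largest value of $\cost_S(c_G)$ over the non-3-colourable graphs of size
$m$. Such graphs exist, for instance $K_4$ with isolated vertices added.

Given a graph of size $m$, let Merlin include $130k+1$ linear maps in his first
message, and run the protocol of Theorem~\ref{thm:protocol} on them. The second
claim of that theorem holds for arbitrary maps, so Arthur need not check that
they form a frame. Whenever $s\ge s_S(m)$, this protocol recognises the
non-3-colourable graphs of size $m$.

For the first part, suppose $s_S(m)\le m^\ell$ for some $S$, some $\ell$ and
all large $m$. Then non-3-colourability, which is $\coNP$-complete, is in
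$\AM$. So if $\coNP\not\subseteq\AM$, every pair $(S,\ell)$ has infinitely many
$m$ with $s_S(m)>m^\ell$. There are countably many pairs. Go through them in
turn, choosing for each such an $m$, larger than all earlier ones, and let
$c_m$ be a constraint $c_G$ that attains $s_S(m)$. The family is tractable by
Theorem~\ref{thm:prop}, and no solver has polynomial cost on it.

For the second part, whenever $s_S(m)$ is finite the protocol yields a
nondeterministic circuit of size $O((m+s_S(m))^{\lambda})$, where $\lambda$
does not depend on $S$. Put $\varepsilon=\delta/(2\lambda)$. By (E), every $S$
has infinitely many $m$ with $s_S(m)>2^{\varepsilon m}$. Choose the family as
before, from a list in which each solver occurs infinitely often.
\end{proof}

The second bound is tight up to the constant in the exponent. One integrity
constraint for each non-solution gives a translation of cost $2^{O(m)}$ for
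CDNL.

\begin{corollary}
Unless $\coNP\subseteq\AM$, there is a tractable family that has no encoding by
normal logic programs of polynomial size on which CDNL, with any heuristic,
refutes all failed states in polynomial time. The same holds with any sound
proof system in place of CDNL.
\end{corollary}
\begin{proof}
An answer set can be guessed and checked in time polynomial in the program.
Such encodings would therefore be translations of polynomial cost for a solver
of Example~\ref{ex:asp}.
\end{proof}

The hard instances consist of a single constraint $c_G$ and unary constraints.
An integrative system refutes them without search, by Theorem~\ref{thm:prop}.

\section{Universal Solvers}\label{sec:univ}

We now determine when one solver can serve all tractable families. The upper
bounds come from the following construction.

Call a circuit $K$ on states \emph{coherent} if there are no $D$ and $t\in D$
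such that $K$ declares $D$ failed and $t$ not failed. Every checker is
coherent. From $K$ one can compute in polynomial time a formula $\tau_K$ that is
a tautology iff $K$ is coherent. For a proof system $P$, the solver $S_P$ reads
$\Pi$ as a circuit $K$ together with a $P$-proof of $\tau_K$. It gives up if
the proof is wrong or the state does not fit the inputs of $K$. Otherwise it
refutes the states that $K$ declares failed and accepts the remaining tuples.
It is sound by coherence. Its cost for a constraint with checker $K$ is
polynomial in the size of $K$ and of the shortest proof of $\tau_K$.

If $\NP=\coNP$, some $S_P$ thus has polynomial cost on all tractable families.
An unconditional version of Theorem~\ref{thm:main} would therefore prove
$\NP\ne\coNP$.

\subsection{Non-Uniform Propagators}

For solvers with advice, the two implications meet.

\begin{theorem}\label{thm:advice}
The following are equivalent.
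\begin{enumerate}
\item $\coNP\subseteq\NP/\mathrm{poly}$.
\item Some solver with advice has polynomial cost on every tractable family.
\item Some tractable monotone family $(u_m)$ is complete in the following
sense. For every tractable monotone family $(c_m)$, there are $m'\le m^{O(1)}$
and monotone circuits $R_m$ of size $m^{O(1)}$, with constants, such that $t$
is a solution of $c_m$ iff $R_m(t)$ is a solution of $u_{m'}$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1)\Rightarrow(2)$. Use $S_P$, where $P$ is a verifier with advice that has
polynomial-size proofs of all tautologies.

$(1)\Rightarrow(3)$. The circuits that compute monotone functions form a
$\coNP$ set. By (1), they have polynomial-size certificates that
polynomial-size circuits can verify. Let $u_m$ have $m$ variables $z$, and a
pair of variables for each bit of a string $w$. The string has room for an
$m$-bit description of a circuit $K$ on $z$ and a certificate for it. If some
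pair is $00$, the tuple is not a solution. Otherwise, if some pair is $11$, it
is a solution. Otherwise the pairs $01$ and $10$ spell out $w$, and the tuple
is a solution iff the certificate is valid and $K(z)=1$. This family is
monotone and tractable. Every tractable monotone family is obtained from it by
fixing variables.

$(2)\Rightarrow(1)$. Let $S$ be the solver. For each $m\ge10$, take a
constraint attaining $s_S(m)$ in the proof of Theorem~\ref{thm:main}. These
form a tractable monotone family, so $s_S$ is polynomially bounded. The
protocol in that proof, with the advice built in, yields nondeterministic
circuits of polynomial size for non-3-colourability.

$(3)\Rightarrow(1)$. Consider the solver that has checkers for $(u_m)$ as
advice, and reads $\Pi$ as a number $m'$ in unary and a monotone circuit $R$.
It refutes $D$ if a domain is empty or $R$ maps the top tuple of $D$ to a
non-solution of $u_{m'}$. It accepts the remaining tuples. It is sound by
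monotonicity, and has polynomial cost on tractable monotone families. That is
all the previous paragraph used.
\end{proof}

Skapinakis (2026) asks whether the monotone sets in P have a complete problem
under positive reductions. The equivalence of (1) and (3) settles the
non-uniform version of this question, unless the polynomial hierarchy
collapses, in the negative.

\subsection{Uniform Propagators}

A single uniformly tractable family can always be built into a solver. The
question is whether one solver suffices for all of them.

\begin{theorem}\label{thm:uniform}
If there is an optimal propositional proof system, then some solver has
polynomial cost on every uniformly tractable family. Under hypothesis
\textup{(D)}, the converse holds, even if only monotone families are
considered.
\end{theorem}
\begin{proof}
Let $P$ be optimal, and let $K_m$ be the checkers of a uniformly tractable
family. The tautologies $\tau_{K_m}$ are constructible in polynomial time, so
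they have polynomial-size $P$-proofs. Hence $S_P$ has polynomial cost.

Conversely, let $S$ have polynomial cost on all uniformly tractable monotone
families. Define $c_G$ using the computable frames of Lemma~\ref{lem:frame}. By
Theorem~\ref{thm:protocol} and (D), there is a set $L\in\NP$ with two
properties. It contains $(G,1^s)$ whenever $G$ is not 3-colourable and
$\cost_S(c_G)\le s$, and it contains no pair with $G$ 3-colourable.

Fix a polynomial-time map $\varphi\mapsto G(\varphi)$ such that $\varphi$ is a
tautology iff $G(\varphi)$ is not 3-colourable. Let a proof of $\varphi$ be
either its truth table, or a string $1^s$ with a certificate for
$(G(\varphi),1^s)\in L$. This is a sound and complete proof system. Let
$\varphi_1,\varphi_2,\dots$ be tautologies constructible in polynomial time. By
Theorem~\ref{thm:prop}, the monotone family $c_{G(\varphi_m)}$ is uniformly
tractable. Its cost is then polynomial, so the $\varphi_m$ have polynomial-size
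proofs. By the theorem of Kraj\'\i\v{c}ek and Pudl\'ak, an optimal proof system
exists.
\end{proof}

Thus, if (D) holds and there is no optimal proof system, every solver fails to
simulate some ordinary polynomial-time propagator.

\section{Encoding All-Different}\label{sec:alldiff}

Consider the \emph{all-different} constraint on $v_1,\dots,v_n$ with domain
$[1,d]$, where $2\le n\le d$. It is uniformly tractable by matching (R\'egin
1994). For $n=d$, its pairwise encoding has failed states that take
$2^{\Omega(d)}$ resolution steps (Haken 1985). The range and bound encodings of
Drescher and Walsh count the variables inside each interval, but a failure may
be caused by an arbitrary set of values. We know of no earlier translation of
cost $2^{o(d)}$ for CDNL. The one below counts arbitrary sets piece by piece.
It schedules the assignment in rounds, in the way a permutation is routed
through a Clos network (Bene\v{s} 1965).

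\subsection{Round Encoding}

Let $b=\lceil\sqrt{d\log_2d}\,\rceil$, $g=\lceil d/b\rceil$ and $N=bg$. Add
variables $v_{n+1},\dots,v_N$, and give every $v_i$ the domain $[1,N]$. Split
$[1,N]$ into \emph{groups} $B_1,\dots,B_g$ of size $b$. We use them both for
indices of variables and for values.

There are $b$ \emph{rounds}. In each round, one variable from every group is
matched with one value from every group. For group $j$ and round $r$, the
auxiliary variable $p_{j,r}\in B_j$ is the index of the chosen variable,
$q_{j,r}\in B_j$ is the chosen value, and $w_{j,r}\in[1,g]$ is the group from
which the chosen variable takes its value. For each $A\subseteq B_j$ and
$0\le r\le b$, the \emph{counters} $P_{j,A,r},Q_{j,A,r}\in[0,b]$ record how
many of the first $r$ chosen indices, or values, of group $j$ lie in $A$.

Each original or auxiliary variable $u$, with domain $\{a_1,\dots,a_l\}$, is
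encoded directly:
\[
\begin{array}{lr@{\ \leftarrow\ }ll}
(1)&\{e(u,a_1),\dots,e(u,a_l)\}&&\\
(2)&&\dneg e(u,a_1),\dots,\dneg e(u,a_l)&\\
(3)&&e(u,a),\ e(u,a')&a\ne a'
\end{array}
\]
Rule (4) keeps the original variables in $[1,d]$. Rules (5) and (6) match the
chosen variables of a round with its chosen values:
\[
\begin{array}{l@{\quad\leftarrow\ }ll}
(4)&e(v_i,a)&i\le n,\ a>d\\
(5)&e(w_{j,r},l),\ e(w_{j',r},l)&j\ne j'\\
(6)&e(p_{j,r},i),\ e(w_{j,r},l),\ e(q_{l,r},a),\ \dneg e(v_i,a)&
\end{array}
\]
The counters start at 0 and must end at $|A|$. Writing $[i\in A]$ for the
indicator of $i\in A$, we add the following rules, and the same three with
$Q$ and $q$ in place of $P$ and $p$:
\[
\begin{array}{l@{\quad\leftarrow\ }ll}
(7)&e(P_{j,A,0},s)&s>0\\
(8)&e(P_{j,A,r-1},s),\ e(p_{j,r},i),\ e(P_{j,A,r},s')&s'\ne s+[i\in A]\\
(9)&\dneg e(P_{j,A,b},|A|)&
\end{array}
\]

\begin{lemma}\label{lem:correct}
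The program \textup{(1--9)} has size $2^{O(\sqrt{d\log d})}$. The tuples
$(v_1,\dots,v_n)$ represented by its answer sets are exactly the solutions of
\emph{all-different}.
\end{lemma}
\begin{proof}
The size is $2^b d^{O(1)}$. In an answer set, the counters for singletons $A$
force each number in $[1,N]$ to occur exactly once among the $p_{j,r}$, and
exactly once among the $q_{j,r}$. By (5), the map $(j,r)\mapsto(w_{j,r},r)$ is
a bijection. By (6), the variable with index $p_{j,r}$ has the value
$q_{w_{j,r},r}$. So $v_1,\dots,v_N$ are distinct, and by (4) the first $n$ of
them lie in $[1,d]$.

Conversely, extend a solution to a permutation $v_1,\dots,v_N$. Form the
bipartite multigraph that has, for each $i$, an edge from the group of $i$ to
the group of $v_i$. It is $b$-regular, so by K\H{o}nig's theorem it splits into
$b$ perfect matchings. Read off $p_{j,r}$, $q_{j,r}$ and $w_{j,r}$ from the
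$r$th matching, and give the counters their intended values. All rules are then
satisfied.
\end{proof}

\subsection{Simulating Domain Consistency}

\begin{theorem}\label{thm:alldiff}
For every failed state $D$ of \emph{all-different}, the nogoods of
\textup{(1--9)} together with $\{\tass e(v_i,a)\}$ for $i\le n$ and
$a\in[1,d]\setminus D_i$ have a resolution refutation of length
$2^{O(\sqrt{d\log d})}$. Hence the program is a translation of cost
$2^{O(\sqrt{d\log d})}$ for CDNL with suitable decisions and restarts.
\end{theorem}
\begin{proof}
By Hall's theorem there are $H\subseteq[1,n]$ and $T\subseteq[1,d]$ with
$|H|>|T|$ and $D_i\subseteq T$ for all $i\in H$. We use only the counters
$P_{j,r}=P_{j,H\cap B_j,r}$ and $Q_{j,r}=Q_{j,T\cap B_j,r}$. An assignment to
these $2g$ counters of round $r$ is \emph{bad} if
$\sum_jP_{j,r}>\sum_jQ_{j,r}$. We identify an assignment with the nogood made
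of its literals $\tass e(u,a)$, and derive all bad assignments by induction
on~$r$.

For $r=0$, a bad assignment gives some $P_{j,0}$ a positive value, so it
includes a nogood (7).

Let $r\ge1$ and fix a bad assignment for round $r$. Extend it in any way to the
$5g$ variables $P_{j,r-1}$, $Q_{j,r-1}$, $p_{j,r}$, $q_{j,r}$ and $w_{j,r}$. We
claim that the extension is derived in at most one further step. If it violates
(5) or (8), or is bad for round $r-1$, it includes a nogood that we already
have. Otherwise, the difference of the two sums has increased in round $r$, so
\[
\bigl|\{j\mid p_{j,r}\in H\}\bigr|>\bigl|\{l\mid q_{l,r}\in T\}\bigr| .
\]
Moreover, $j\mapsto w_{j,r}$ is a permutation. So for some $j$, with
$l=w_{j,r}$, the index $i=p_{j,r}$ is in $H$ and the value $a=q_{l,r}$ is not
in $T$. The nogood $\{\tass e(v_i,a)\}$ is available, from the state or from
(4). Resolving it with (6) gives
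$\{\tass e(p_{j,r},i),\tass e(w_{j,r},l),\tass e(q_{l,r},a)\}$, a subset of the
extension. This proves the claim.

Now eliminate the $5g$ variables one at a time. Once
$\delta\cup\{\tass e(u,a)\}$ is derived for every value $a$ of $u$, resolution
with the nogood (2) for $u$ derives $\delta$. This derives the bad assignment,
and completes the induction.

For $r=b$, the assignment $P_{j,b}=|H\cap B_j|$, $Q_{j,b}=|T\cap B_j|$ is bad.
Resolving it with the nogoods (9) gives the empty nogood.

Each round considers assignments to $7g$ variables with at most $N+1$ values
each. The refutation therefore has $b\,(N+1)^{O(g)}=2^{O(\sqrt{d\log d})}$
steps. The last statement follows from Lemma~\ref{lem:correct} and the theorem
of Pipatsrisawat and Darwiche.
\end{proof}

An integrative solver explains each inference of a propagator by a nogood over
the atoms $e(v_i,a)$ whose literals do not all hold in any solution of the
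constraint. Call such a nogood \emph{valid}.

\begin{corollary}
Every valid nogood of \emph{all-different} can be derived from \textup{(1--9)}
in $2^{O(\sqrt{d\log d})}$ resolution steps. So the round encoding can replace
the domain consistency propagator in any resolution refutation, which grows by
at most this factor.
\end{corollary}
\begin{proof}
Let $\delta$ be valid. Let $D_i$ consist of the $a\in[1,d]$ such that $\delta$
contains neither $\fass e(v_i,a)$ nor any $\tass e(v_i,a')$ with $a'\ne a$.
Then $D$ is failed. In the refutation above, omit the steps that use the unit
nogoods of the state. What remains derives the nogood
$\{\fass e(v_i,a)\mid i\le n,\ a\in[1,d]\setminus D_i\}$. Each of its literals
that is not in $\delta$ can be exchanged for some $\tass e(v_i,a')\in\delta$ by
one step with (3).
\end{proof}

\section{Conclusions}\label{sec:con}

Unless the polynomial hierarchy collapses, translating constraints one by one
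cannot replace all polynomial-size propagators, however strong the target
solver is. The reason is that a propagator may depend on a fact that has no
short proof. Our constraints are designed so that any efficient translation
would supply such a proof. For uniform propagators, and under hypothesis (D),
the corresponding statement for each solver is equivalent to the conjecture
that no optimal proof system exists. The round encoding shows that learning
still achieves a good deal for \emph{all-different}, although its size makes it
of theoretical interest only.

Two problems remain open. One is an unconditional lower bound for the
particular solver CDNL. The other is whether \emph{all-different} has a
translation of polynomial cost for CDNL. Our lower bound method cannot decide
this, since it applies equally to solvers that have matching built in.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
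\item Alon, N., Goldreich, O., H\aa stad, J., and Peralta, R. 1992. Simple
constructions of almost $k$-wise independent random variables. \emph{Random
Structures and Algorithms} 3.
\item Andreev, A.~E. 1985. On a method for obtaining lower bounds for the
complexity of individual monotone functions. \emph{Soviet Mathematics Doklady}
31.
\item Atserias, A. and Bonet, M.~L. 2004. On the automatizability of resolution
and related propositional proof systems. \emph{Information and Computation}
189.
\item Babai, L. 1985. Trading group theory for randomness. In \emph{Proc.\
STOC}.
\item Bene\v{s}, V.~E. 1965. \emph{Mathematical Theory of Connecting Networks
and Telephone Traffic}. Academic Press.
\item Bessiere, C., Katsirelos, G., Narodytska, N., and Walsh, T. 2009. Circuit
complexity and decompositions of global constraints. In \emph{Proc.\ IJCAI}.
\item Boppana, R., H\aa stad, J., and Zachos, S. 1987. Does co-NP have short
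interactive proofs? \emph{Information Processing Letters} 25.
\item Cavalar, B., G\"o\"os, M., Riazanov, A., Sofronova, A., and Sokolov, D.
2025. Monotone circuit complexity of matching. arXiv:2507.16105.
\item Chukhin, N., Kulikov, A.~S., Mihajlin, I., and Smirnova, A. 2024.
Conditional complexity hardness: Monotone circuit size, matrix rigidity, and
tensor rank. arXiv:2411.02936.
\item Drescher, C. and Walsh, T. 2010. A translational approach to constraint
answer set solving. \emph{Theory and Practice of Logic Programming} 10.
\item Gabizon, A. and Raz, R. 2008. Deterministic extractors for affine sources
over large fields. \emph{Combinatorica} 28.
\item Gebser, M., Kaufmann, B., Neumann, A., and Schaub, T. 2007.
Conflict-driven answer set solving. In \emph{Proc.\ IJCAI}.
\item Gebser, M., Ostrowski, M., and Schaub, T. 2009. Constraint answer set
solving. In \emph{Proc.\ ICLP}.
\item Haken, A. 1985. The intractability of resolution. \emph{Theoretical
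Computer Science} 39.
\item Kraj\'\i\v{c}ek, J. and Pudl\'ak, P. 1989. Propositional proof systems,
the consistency of first order theories and the complexity of computations.
\emph{Journal of Symbolic Logic} 54.
\item Maciel, A., Pitassi, T., and Woods, A.~R. 2002. A new proof of the weak
pigeonhole principle. \emph{Journal of Computer and System Sciences} 64.
\item Miltersen, P.~B. and Vinodchandran, N.~V. 2005. Derandomizing
Arthur--Merlin games using hitting sets. \emph{Computational Complexity} 14.
\item Ohrimenko, O., Stuckey, P.~J., and Codish, M. 2009. Propagation via lazy
clause generation. \emph{Constraints} 14.
\item Pipatsrisawat, K. and Darwiche, A. 2011. On the power of clause-learning
SAT solvers as resolution engines. \emph{Artificial Intelligence} 175.
\item Pudl\'ak, P. 2021. The canonical pairs of bounded depth Frege systems.
\emph{Annals of Pure and Applied Logic} 172. arXiv:1912.03013.
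\item Rao, A. 2026. Monotone circuit lower bounds from spread matchings. ECCC
TR26-129.
\item R\'egin, J.-C. 1994. A filtering algorithm for constraints of difference
in CSPs. In \emph{Proc.\ AAAI}.
\item Skapinakis, E. 2026. On positive computation. arXiv:2611.09622.
\end{list}

\end{document}
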